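# Mixing Randomized Row and Column Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Kaczmarz, coordinate descent and their variants belong to one family of convergent projection methods. We ask whether convergence survives when the method itself is drawn at random in each step. Under the standard sampling rule, any two single-row methods can be mixed, however different their preconditioners are, and so can any two single-column methods. For $q\ge2$ methods of one type, convergence is guaranteed exactly when the relaxation parameter is at most $2/q$. Unpreconditioned row and column methods can be mixed with each other if the condition number is below $3+2\sqrt2$. For every larger condition number they can diverge, in the Gaussian case with probability one.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank, and let $x^*$ solve the consistent system $Ax=b$. We write $a_i^T$ for the rows of $A$, assumed nonzero, and put $H=A^TA$ and $\kappa=\sigma_{\max}(A)/\sigma_{\min}(A)$.

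Following Gower and Richtárik [6], Xiang and Zhang [13] collected sixteen randomized solvers in the formula
$$x^{k+1}=x^k+\eta\,Z(Y^TAZ)^\dagger Y^T(b-Ax^k),\tag{1}$$
where the pair $(Y,Z)$ is redrawn in each step. They take $\eta=1$; we allow a relaxation parameter $\eta>0$. The error $e^k=x^k-x^*$ obeys
$$e^{k+1}=T_ke^k,\qquad T=I-\eta Z(Y^TAZ)^\dagger Y^TA .$$
The solvers are sorted into row methods (type K), column methods (type C) and methods for symmetric matrices (type S).

All sixteen act on the same vector $x^k$, so (1) makes sense when different steps use different solvers. Which of them can be mixed? The usual proofs do not say, because each solver contracts its own norm. A Kaczmarz step decreases $\|e\|$ but may increase $\|Ae\|$, and a coordinate descent step does the reverse. To our knowledge the question has not been studied.

The answer follows the division into types.

- Two single-vector schemes of the same type, with the standard sampling weights, always converge together. With a fair coin, the mixture keeps the classical rate bound of the slower one. Three such schemes can diverge (Theorem 1).
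- Every mixture of the twelve unpreconditioned schemes converges if $\kappa<3+2\sqrt2$. For a row scheme and its column counterpart we find the threshold for each mixing probability and each $\eta$ (Theorem 2).
- These thresholds are sharp, in mean square for discrete sampling (Theorem 3) and almost surely for Gaussian sampling (Theorem 4). The constant $3+2\sqrt2$ also governs strict alternation in high dimension (Corollary 2 and Theorem 4).

Section 2 defines the schemes and reviews related methods. Section 3 contains the proofs, and Section 4 gives examples.

## 2 Iterative schemes

### 2.1 Row, column and symmetric schemes

Let $\Omega$ be a random matrix with $l\le n$ columns and let $G$ be symmetric positive definite (SPD). Table 1 lists the three types. Type S requires $A$ to be SPD.

**Table 1.** The three types. The last two columns refer to $G=I$.

| Type | $Y$ | $Z$ | $B$ | $s$ |
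|---|---|---|---|---|
| K | $\Omega$ | $GA^T\Omega$ | $A$ | $0$ |
| S | $\Omega$ | $\Omega$ | $A^{1/2}$ | $1/2$ |
| C | $GA\Omega$ | $\Omega$ | $H^{1/2}$ | $1$ |

With $G=I$ we obtain the twelve *basic schemes* K1–K4, C1–C4 and S1–S4 of [13]. The digit indicates that $\Omega$ is (1) a coordinate vector $e_i$, (2) a standard Gaussian vector, (3) a set $I_R$ of $l$ coordinate vectors, or (4) a standard Gaussian matrix. Thus K1 is randomized Kaczmarz, C1 is least-squares coordinate descent, and S1 is randomized Gauss–Seidel.

We draw $R$ with probability proportional to $\det(I_R^TBB^TI_R)$. For $l=1$ this is the standard rule of [7, 12], and for $l>1$ it is volume sampling [11].

Every basic scheme has the form
$$T=H^{-s/2}(I-\eta\Pi)H^{s/2},\tag{2}$$
where $\Pi$ is the orthogonal projector onto the range of $B^T\Omega$. Put $M=\mathbb E\Pi$. The ranges that occur span $\mathbb R^n$, so $M$ is SPD.

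For a given kind of sampling, $M$ depends only on $B^TB$ and $l$. In the Gaussian case this holds because the columns of $B^T\Omega$ are $N(0,B^TB)$. In the discrete case, the Cauchy–Binet formula shows that $\sum_R\det(I_R^TBXB^TI_R)$ is the $l$th elementary symmetric function of the eigenvalues of $B^TBX$. The gradient of its logarithm at $X=I$ is $M$.

Replacing $B$ by $BO$, with $O$ orthogonal, replaces $M$ by $O^TMO$. Taking for $O$ the reflections in the eigenspaces of $H$, we conclude that $MH=HM$.

A basic row scheme and a basic column scheme with the same digit and the same $l$ are called a *matched pair*. They have the same $M$. For K1 and C1 it is $H/\operatorname{tr}H$.

### 2.2 Preconditioned single-vector schemes

Now let $G$ be arbitrary and let $\Omega$ be a coordinate vector, drawn with probability proportional to $Y^TAZ$ as in [6]. We call the resulting schemes $\mathrm K(G)$ and $\mathrm C(G)$. For SPD $A$,
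$$\mathrm{K1}=\mathrm K(I),\qquad \mathrm{C1}=\mathrm C(I),\qquad \mathrm{S1}=\mathrm K(A^{-1})=\mathrm C(A^{-1}).$$

Both families have one normal form. Define
$$\begin{aligned}
\mathrm K(G):&\quad F=\frac{H^{1/2}GH^{1/2}}{\operatorname{tr}(GH)},&& w_i=H^{-1/2}a_i,&& U=H^{1/2}TH^{-1/2};\\
\mathrm C(G):&\quad F=\frac{A^TGA}{\operatorname{tr}(A^TGA)},&& w_i=e_i,&& U=T^T .
\end{aligned}$$
In either case the $w_i$ do not depend on $G$, they satisfy $\sum_iw_iw_i^T=I$, and
$$U=I-\eta\,\frac{Fw_iw_i^T}{w_i^TFw_i}\qquad\text{with probability } w_i^TFw_i .\tag{3}$$

### 2.3 Mixtures and related methods

A *mixture* of $q$ schemes selects scheme $t$ with probability $\alpha_t>0$, independently in each step, and then draws its $\Omega$.

The second moment $\mathbb E[e^ke^{kT}]$ is propagated by the map $\mathcal S(X)=\mathbb E[TXT^T]$ on symmetric matrices. This description is standard for jump linear systems [3] and was applied to Kaczmarz's method in [1]. Let $\rho$ be the spectral radius of $\mathcal S$. We say that the mixture *converges* if $\rho<1$. Then $\sum_k\mathbb E\|e^k\|^2<\infty$, so $e^k\to0$ almost surely as well. It *diverges in mean square* if $\rho>1$. That switching between stable linear systems can destroy stability is well known [3].

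Rows and columns have been combined before, but on separate unknowns. The extended Kaczmarz and Gauss–Seidel methods [9, 14] run one process on an auxiliary vector that feeds the other. Dumitrescu [4] runs the two in sequence. The augmented method analyzed in [5] is Kaczmarz's method on a larger system, and so has a single contracting norm.

The closest work is that of Lorenz, Rose and Schöpfer [8] on Kaczmarz steps with oblique directions, which include mixtures of the schemes $\mathrm K(G)$. Their mean-square theorem assumes that one step contracts the Euclidean norm in expectation. The mixtures below need not have this property.

## 3 Convergence analysis

For a single scheme and $0<\eta<2$, the known estimate is
$$\rho\le1-\eta(2-\eta)\mu,$$
where $\mu=\lambda_{\min}(F)$ or $\mu=\lambda_{\min}(M)$ [6, 7, 10, 12]. We extend it first within one type and then across types. Matrix inequalities refer to the semidefinite order, and $\|e\|_P^2=e^TPe$. Each theorem is stated after its derivation.

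### 3.1 Schemes of the same type

Consider a mixture of $\mathrm K(G_1),\dots,\mathrm K(G_q)$, or of $\mathrm C(G_1),\dots,\mathrm C(G_q)$. Put $\bar F=\sum_t\alpha_tF_t$. For symmetric $P$, formula (3) gives
$$\mathbb E[U^TPU]=P-\eta(\bar FP+P\bar F)+\eta^2\sum_iw_iw_i^T\sum_{t=1}^q\alpha_t\frac{w_i^TF_tPF_tw_i}{w_i^TF_tw_i}.\tag{4}$$

We build the norm from the averaged matrix $\bar F$. Let
$$\gamma=\eta\min_t\lambda_{\min}\big(2\bar F-q\eta\alpha_tF_t\big),\qquad P=(2\eta\bar F-\gamma I)^{-1}.\tag{5}$$
By the choice of $\gamma$, we have $P^{-1}\ge q\eta^2\alpha_tF_t>0$ for every $t$. Inverting and multiplying by $F_t$ on both sides gives
$$\eta^2\alpha_tF_tPF_t\le F_t/q .$$
The last term of (4) is therefore at most $\sum_iw_iw_i^T=I$. Also $\eta(\bar FP+P\bar F)=I+\gamma P$. Hence
$$\mathbb E[U^TPU]\le(1-\gamma)P.\tag{6}$$

For type K, this says that each step contracts $\|H^{1/2}e\|_P^2$ by the factor $1-\gamma$ in expectation. For type C, it says that $\mathcal S(P)\le(1-\gamma)P$, and we combine it with $e^0e^{0T}\le\|e^0\|_{P^{-1}}^2P$.

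If $q\ge2$ and $\eta\le2/q$, then
$$2\bar F-q\eta\alpha_tF_t\ge2\sum_{t'\ne t}\alpha_{t'}F_{t'}>0,$$
so $\gamma>0$.

To see that $2/q$ cannot be enlarged, let $A$ be a Hadamard matrix of order $n\ge q$, and take
$$G_t=(1-\epsilon)e_te_t^T+\epsilon I/n .$$
For type K we have $F_t=G_t$, and all entries of the $w_i$ are $\pm n^{-1/2}$. The same is true for type C after the orthogonal change of variables $A/\sqrt n$. Thus $w_i^TXw_i=\operatorname{tr}X/n$ for diagonal $X$. With $P=\bar F^{-1}$, formula (4) becomes
$$\mathbb E[U^TPU]=P+\eta\Big(\eta\sum_t\alpha_t\operatorname{tr}(G_t^2\bar F^{-1})-2\Big)I .$$
The sum is at least $\sum_t\alpha_t(G_t)_{tt}^2/\bar F_{tt}$, which tends to $q$ as $\epsilon\to0$. If $\eta q>2$ and $\epsilon$ is small, then $\mathbb E[U^TPU]\ge rP$ for some $r>1$, and so $\rho>1$.

**Theorem 1.** *Fix $q\ge2$ and the probabilities $\alpha_t$. If $\eta\le2/q$, then $\gamma$ in (5) is positive for all $A,G_1,\dots,G_q$, and*
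$$\begin{aligned}
\mathbb E\|H^{1/2}e^k\|_P^2&\le(1-\gamma)^k\|H^{1/2}e^0\|_P^2&&\text{for type K},\\
\mathbb E\|e^k\|_{P^{-1}}^2&\le n(1-\gamma)^k\|e^0\|_{P^{-1}}^2&&\text{for type C}.
\end{aligned}$$
*If $\eta>2/q$, then for each of the two types some choice of $A,G_1,\dots,G_q$ diverges in mean square.*

For $q=2$ and $\eta=1$, the matrices in (5) are $2\alpha_2F_2$ and $2\alpha_1F_1$. This gives the following.

**Corollary 1.** *Let $\eta=1$ and $\mu_t=\lambda_{\min}(F_t)$. Any mixture of two schemes $\mathrm K(G_t)$, or of two schemes $\mathrm C(G_t)$, satisfies*
$$\rho\le1-2\min(\alpha_1\mu_1,\alpha_2\mu_2).$$
*In particular, for every SPD matrix $A$, S1 can be mixed with K1, and S1 can be mixed with C1.*

**Remarks.** For a fair coin the bound is $1-\min(\mu_1,\mu_2)$. It is attained when $A$ is diagonal and $G_1=G_2=I$.

For $\eta=1/q$, formula (5) gives $\gamma\ge\lambda_{\min}(\bar F)/q$. This can far exceed every $\mu_t$ when the preconditioners are good on different subspaces.

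### 3.2 Schemes of different types

We now mix basic schemes. Scaling $A$ does not change $T$, so in this subsection we assume that the spectrum of $H$ lies in $[\kappa^{-1},\kappa]$.

Equip the symmetric matrices with the inner product $\langle X,X'\rangle=\operatorname{tr}(XX')$. For one scheme, define the self-adjoint operators
$$\mathcal D(X)=H^{1/2}XH^{1/2},\qquad\mathcal M(X)=\tfrac12(MX+XM),\qquad\mathcal N(X)=\mathbb E[\Pi X\Pi].$$
The spectrum of $\mathcal D$ lies in $[\kappa^{-1},\kappa]$, and $\mathcal D$ commutes with $\mathcal M$. Since $\|\Pi X\Pi\|_F\le\|\Pi X\|_F$, we have
$$0\le\mathcal N\le\mathcal M .$$
By (2), the second-moment map of the scheme is
$$I-2\eta\mathcal M+\eta^2\mathcal D^{-s}\mathcal N\mathcal D^s.\tag{7}$$

Instead of looking for a contracted norm of the error, we use a weighted Frobenius norm of its second moment. For a positive function $\psi$, let
$$\langle X,X'\rangle_\psi=\langle\psi(\mathcal D)X,X'\rangle .$$
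Put $X_1=\mathcal D^{-s}\psi(\mathcal D)X$ and $X_2=\mathcal D^sX$. Then
$$\begin{aligned}
\langle X,\mathcal D^{-s}\mathcal N\mathcal D^sX\rangle_\psi=\langle X_1,\mathcal NX_2\rangle
&\le\tfrac14\langle X_1+X_2,\mathcal N(X_1+X_2)\rangle\\
&\le\tfrac14\langle X_1+X_2,\mathcal M(X_1+X_2)\rangle\\
&=\langle X,\mathcal M\,\phi_s(\mathcal D)X\rangle_\psi,
\end{aligned}\tag{8}$$
where
$$\phi_s(d)=\frac12+\frac14\Big(\frac{\psi(d)}{d^{2s}}+\frac{d^{2s}}{\psi(d)}\Big).$$

We use two weights.

(i) For an arbitrary mixture, take $\psi(d)=d$. For $s\in\{0,\frac12,1\}$ and $d\in[\kappa^{-1},\kappa]$,
$$\phi_s(d)\le\theta_*:=\frac{(1+\kappa)^2}{4\kappa}.$$

(ii) For a matched pair, let $\alpha$ be the probability of a row step and $\beta=1-\alpha$. Take
$$\psi(d)=\Big(\frac{\alpha+\beta d^2}{\alpha+\beta d^{-2}}\Big)^{1/2}.$$
Both schemes have the same $\mathcal M$, and
$$\begin{aligned}
\alpha\phi_0(d)+\beta\phi_1(d)&=\tfrac12+\tfrac12\sqrt{(\alpha+\beta d^2)(\alpha+\beta d^{-2})}\\
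&\le\theta_\alpha:=\tfrac12+\tfrac12\sqrt{1+\alpha\beta(\kappa-\kappa^{-1})^2}.
\end{aligned}$$
Note that $\theta_\alpha\le\theta_{1/2}=\theta_*$.

In both cases $\kappa^{-2}\le\psi\le\kappa^2$ on the spectrum of $\mathcal D$. Write $\theta$ for $\theta_*$ or $\theta_\alpha$, and suppose that $\eta\theta<2$. Let $\mu=\lambda_{\min}(\sum_t\alpha_tM_t)$. Averaging (7) and (8) over the schemes gives
$$\langle X,(I-\mathcal S)X\rangle_\psi\ge\eta(2-\eta\theta)\sum_t\alpha_t\langle X,\mathcal M_tX\rangle_\psi\ge\eta(2-\eta\theta)\mu\,\|X\|_\psi^2.\tag{9}$$

A linear map that preserves a proper cone has its spectral radius as an eigenvalue [2, Chapter 1]. The map $\mathcal S$ preserves the semidefinite cone. Inserting an eigenvector for $\rho$ into (9), we get
$$\rho\le r_0:=1-\eta(2-\eta\theta)\mu .$$

For a bound at finite $k$, let $X_0=e^0e^{0T}$ and $r>r_0$, and set
$$X=\sum_{k\ge0}r^{-k-1}\mathcal S^k(X_0).$$
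Then $(rI-\mathcal S)X=X_0$, and (9) gives $\|X\|_\psi\le\|X_0\|_\psi/(r-r_0)$. All terms of the series are semidefinite, so
$$\mathbb E\|e^k\|^2\le r^{k+1}\operatorname{tr}X\le\kappa^2\sqrt n\,\frac{r^{k+1}}{r-r_0}\,\|e^0\|^2 .$$
For $k\ge1$ we choose $r=r_0(1+1/k)$, or let $r\to0$ if $r_0=0$.

**Theorem 2.** *Let $\theta=\theta_*$ for an arbitrary mixture of basic schemes, and $\theta=\theta_\alpha$ for a matched pair. If $\eta<2/\theta$, then*
$$\mathbb E\|e^k\|^2\le3\kappa^2\sqrt n\,(k+1)\big(1-\eta(2-\eta\theta)\mu\big)^k\|e^0\|^2 .$$
*In particular, for $\eta=1$ every mixture converges when $\kappa<3+2\sqrt2$, and a matched pair converges when $\alpha\beta(\kappa-\kappa^{-1})^2<8$.*

In high dimension the order of the schemes need not be random. Let $\eta=1$, $\kappa<3+2\sqrt2$ and $\psi(d)=d$, and consider one basic scheme with $l=1$. Its matrix $M$ is either $B^TB/\operatorname{tr}(B^TB)$ or $\mathbb E[B^Tgg^TB/\|B^Tg\|^2]$. In the second formula we may take $B$ square and $g$ uniform on the sphere. Either way, the spectrum of $M$ lies in $[1/(n\kappa^2),\kappa^2/n]$.

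The operator $\mathcal B=2\mathcal M-\mathcal N$ satisfies $0\le\mathcal B\le2\mathcal M$, and hence $\mathcal B^2\le(4\kappa^2/n)\mathcal M$. Therefore
$$\|(I-\mathcal S)X\|_\psi^2=\|\mathcal D^{1/2-s}\mathcal B\,\mathcal D^sX\|_F^2\le\frac{4\kappa^4}{n}\langle X,\mathcal MX\rangle_\psi .$$
If $4\kappa^4/n\le2-\theta_*$, this and the first inequality in (9) give
$$\|\mathcal SX\|_\psi^2\le\|X\|_\psi^2-(2-\theta_*)\langle X,\mathcal MX\rangle_\psi .$$
The norm is the same for all six schemes with $l=1$, so the estimates can be multiplied.

**Corollary 2.** *Let $\eta=1$, $\kappa<3+2\sqrt2$ and $n\ge4\kappa^4/(2-\theta_*)$. For every sequence of basic schemes with $l=1$ that is fixed in advance,*
$$\mathbb E\|e^k\|^2\le\kappa\sqrt n\Big(1-\frac{2-\theta_*}{n\kappa^2}\Big)^{k/2}\|e^0\|^2 .$$

### 3.3 Divergence beyond the threshold

Consider the mixture of K1 and C1, with probabilities $\alpha$ and $\beta$. Define
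$$h_i=\frac{\|Aa_i\|^2}{\|a_i\|^2},\qquad c_j=H_{jj},\qquad\chi_-=\frac{\min h_i}{\max c_j},\qquad\chi_+=\frac{\max h_i}{\min c_j}.$$
For $P=uI+vH$ with $u,v>0$, expanding the two kinds of step gives
$$\frac{\operatorname{tr}H}{\eta}\big(\mathbb E[T^TPT]-P\big)=-2HP+\eta\alpha\sum_i(u+vh_i)a_ia_i^T+\eta\beta\sum_j\Big(\frac u{c_j}+v\Big)He_je_j^TH.\tag{10}$$

For $h,c>0$, let $(u,v)$ be a positive eigenvector of
$$\begin{pmatrix}\alpha&\alpha h\\ \beta/c&\beta\end{pmatrix}.\tag{11}$$
Its eigenvalue is $\vartheta(h/c)$, where
$$\vartheta(\chi)=\tfrac12+\tfrac12\sqrt{1+4\alpha\beta(\chi-1)} .$$
With $h=\min h_i$ and $c=\max c_j$, the right side of (10) is at least $(\eta\vartheta(\chi_-)-2)HP$. With $h=\max h_i$ and $c=\min c_j$, it is at most $(\eta\vartheta(\chi_+)-2)HP$. In both cases $HP\ge\lambda_{\min}(H)P$.

The two bounds coincide when $A$ is circulant. They also coincide when $A=W\Sigma W^T/n$, with $W$ a Hadamard matrix and $\Sigma$ positive diagonal. Indeed, in these cases $AA^T=H$, and $H$ and $H^2$ have constant diagonals. Hence
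$$\chi_-=\chi_+=\chi:=\frac{n\operatorname{tr}H^2}{(\operatorname{tr}H)^2}.\tag{12}$$

Let a fraction $f$ of the singular values equal $\kappa>1$ and the others equal $1$. Then
$$\chi=\frac{f\kappa^4+1-f}{(f\kappa^2+1-f)^2}.$$
At $f=1/(1+\kappa^2)$ we find $4(\chi-1)=(\kappa-\kappa^{-1})^2$, that is, $\vartheta(\chi)=\theta_\alpha$. Hadamard matrices of order $2^j$ realize every dyadic $f$, so this value can be approached arbitrarily closely.

**Theorem 3.** *For the mixture of K1 and C1, let $\mu=\lambda_{\min}(H)/\operatorname{tr}H$.*

*(a) If $\eta\vartheta(\chi_+)<2$, there is an SPD matrix $P$ such that*
$$\mathbb E\|e^k\|_P^2\le\big(1-\eta(2-\eta\vartheta(\chi_+))\mu\big)^k\|e^0\|_P^2 .$$

*(b) If $\eta\vartheta(\chi_-)>2$, there is an SPD matrix $P$ such that, for every $e^0$,*
$$\mathbb E\|e^k\|_P^2\ge\big(1+\eta(\eta\vartheta(\chi_-)-2)\mu\big)^k\|e^0\|_P^2 .$$

*(c) If $\kappa>1$ and $\eta>2/\theta_\alpha$, case (b) occurs for some SPD matrix $A$ of condition number $\kappa$.*

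The first moment does not reveal this divergence. Both schemes have $\mathbb ET=I-\eta H/\operatorname{tr}H$, so mixing leaves $\mathbb Ee^k$ unchanged.

Growth in mean square can be caused by rare paths. We now show that for the Gaussian pair K2, C2 almost every path diverges.

Let $\kappa>1$ and $\eta\theta_\alpha>2$. Choose a rational $f\in(0,1)$ with $\eta\vartheta(\chi)>2$. For $n$ such that $fn$ is an integer, take
$$A=\operatorname{diag}(\kappa I_{fn},\,I_{(1-f)n}).$$
The numbers $c=\operatorname{tr}H/n$ and $h=\operatorname{tr}H^2/\operatorname{tr}H$ do not depend on $n$, and $h/c=\chi$. Define $P=uI+vH$ from (11). All constants below are independent of $n$ and of the vector $e$.

With $g$ uniform on the unit sphere, a step is
$$T=I-\eta\,\frac{zy^T}{Q},\qquad Q=g^THg\in[1,\kappa^2].$$
Here $(z,y)=(Ag,Ag)$ for K2, and $(z,y)=(g,Hg)$ for C2. For $\|e\|_P=1$, put
$$\Delta=\|Te\|_P^2-1=-2\eta\frac{(y^Te)(z^TPe)}{Q}+\eta^2\frac{(y^Te)^2\,z^TPz}{Q^2}.$$

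We use three elementary facts about the sphere:

- $\mathbb E\,gg^T=I/n$;
- $\mathbb E(g^Tx)^{2j}=O(\|x\|^{2j}n^{-j})$ for fixed $j$;
- $\operatorname{Var}(g^TXg)=O(\|X\|^2/n)$.

The second fact gives $\mathbb E\Delta^2=O(n^{-2})$ and $\mathbb E\Delta^4=O(n^{-4})$. By the Cauchy–Schwarz inequality, replacing $Q$ and $z^TPz$ by their means changes $\mathbb E\Delta$ by $O(n^{-3/2})$. The mean of $Q$ is $c$. The mean of $z^TPz$ is $c(u+vh)$ for K2 and $u+vc$ for C2. For scheme $t\in\{\mathrm K,\mathrm C\}$ we thus have
$$\mathbb E\Delta=n^{-1}e^TR_te+O(n^{-3/2}),$$
where
$$R_{\mathrm K}=\frac\eta c\big[\eta(u+vh)H-2HP\big],\qquad R_{\mathrm C}=\frac\eta c\big[\eta(u/c+v)H^2-2HP\big].$$
By (11) and $H\ge I$,
$$\alpha R_{\mathrm K}+\beta R_{\mathrm C}=\delta HP\ge\delta P,\qquad\delta=\eta(\eta\vartheta(\chi)-2)/c>0.\tag{13}$$

To pass to logarithms we must control steps that almost annihilate the error. Write $z=Lg$, with $L=A$ or $L=I$. Since $L^{-1}Te-L^{-1}e$ is parallel to $g$, there is a constant $C$ such that
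$$C^{-1}\sin^2\angle(L^{-1}e,g)\le1+\Delta\le C .$$
The squared sine has the law $\mathrm{Beta}(\frac{n-1}2,\frac12)$, which increases stochastically with $n$. Hence $\mathbb E\log^2(1+\Delta)=O(1)$.

For $x\ge-\frac12$ we have $\log(1+x)\ge x-x^2$. Moreover, $\Pr(\Delta<-\frac12)\le16\,\mathbb E\Delta^4=O(n^{-4})$. Applying the Cauchy–Schwarz inequality on this event, we obtain
$$\mathbb E\log(1+\Delta)\ge\mathbb E\Delta-O(n^{-2})=n^{-1}e^TR_te+O(n^{-3/2}).\tag{14}$$

By (13) and (14), for large $n$ every increment of $\log\|e^k\|_P^2$ in the mixture has conditional mean at least $\delta/(2n)$. The conditional variances are bounded. The strong law for martingale differences then gives linear growth of $\log\|e^k\|_P^2$.

The argument also covers a fixed periodic pattern in which a fraction $\alpha$ of the steps are row steps. One step moves the normalized error by $O(n^{-1/2})$ in mean, because $\|Te-e\|\le C|y^Te|$. Within a period we may therefore replace $e$ in (14) by its value at the start of the period, at a cost of $O(n^{-3/2})$. We then apply (13) and the strong law to whole periods. Single increments are at most $\log C$, so the lower bound extends to the intermediate times.

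**Theorem 4.** *Let $\kappa>1$ and $\eta>2/\theta_\alpha$. There are SPD matrices of condition number $\kappa$ and arbitrarily large order for which the mixture of K2 and C2 satisfies, for every $e^0\ne0$,*
$$\liminf_{k\to\infty}\frac1k\log\|e^k\|>0\qquad\text{almost surely.}$$
*The same holds for any given periodic pattern with a fraction $\alpha$ of row steps. In particular, unrelaxed strict alternation of K2 and C2 can diverge almost surely for every $\kappa>3+2\sqrt2$.*

## 4 Examples

The examples are exact calculations. We take $\eta=1$ and a fair coin. By Theorem 3, the mixture of K1 and C1 then converges if $\chi_+<9$ and diverges in mean square if $\chi_->9$.

**Circulant matrices.** Table 2 evaluates (12), with $\mathbf 1$ the vector of ones. All rows and columns of these matrices have equal norms, so the sampling is uniform. For the periodic moving average of $p$ points, we assume $n\ge2p-1$ and $\gcd(n,p)=1$. Then $A$ is nonsingular and
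$$\chi=\frac1{p^2}\sum_{|j|<p}(p-|j|)^2=\frac{2p^2+1}{3p}.$$

**Table 2.** The fair mixture of K1 and C1.

| $A$ | $\kappa$ | $\chi$ | Mean-square behavior |
|---|---|---|---|
| $I+\mathbf 1\mathbf 1^T$, $n=10$ | $11$ | $8.67$ | converges |
| $I+\mathbf 1\mathbf 1^T$, $n=11$ | $12$ | $9.62$ | diverges |
| $7I+\mathbf 1\mathbf 1^T$, $n=35$ | $6$ | $9.5$ | diverges |
| moving average, $p=13$ | unbounded in $n$ | $8.69$ | converges |
| moving average, $p=14$ | unbounded in $n$ | $9.36$ | diverges |

The first three matrices are SPD. By Corollary 1, either of K1 and C1 can be mixed with S1 on each of them.

**The matrix `rand`.** The first test problem in [13] is a $1000\times100$ matrix with independent entries uniform on $(0,1)$. With probability greater than $1-10^{-6}$, all of the following hold:

- every row sum is at least $30$;
- every column sum is at least $400$;
- every $c_j$ is at most $450$.

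For the rows this follows from the bound $\mathbb E\exp(t(\xi-\frac12))\le\exp(t^2/24)$ for a uniform variable $\xi$. For the columns it follows from Hoeffding's inequality.

On this event, $\|Aa_i\|^2\ge(\mathbf 1^TAa_i)^2/1000\ge160\|a_i\|_1^2$. Since $\|a_i\|^2\le\|a_i\|_1$, we get $h_i\ge4800$ and $\chi_->10$. So the fair mixture of K1 and C1, with the weights of Section 2.1, diverges in mean square on this standard test matrix.

**The sampling rule in Corollary 1 matters.** The Gaussian analogue of the mixture of K1 and S1 can diverge. Mix K2 and S2 on $A=\operatorname{diag}(N^{3/4},I_N)$. Let $\omega$ be the Gaussian vector and $V=\sum_{j\ge2}\omega_j^2$.

The law of $T$ is invariant under conjugation by $\operatorname{diag}(\pm1,O)$ with $O$ orthogonal. Hence each step multiplies the pair $\big(\mathbb E(e_1^k)^2,\ \mathbb E\sum_{j\ge2}(e_j^k)^2\big)$ by a fixed nonnegative $2\times2$ matrix $\Gamma$. Keeping only the K2 step in $\Gamma_{12}$ and only the S2 step in $\Gamma_{21}$, we have
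$$\Gamma_{12}\ge\tfrac12\mathbb E\frac{N^{3/2}\omega_1^2\omega_2^2}{(N^{3/2}\omega_1^2+V)^2}\ge c_0N^{-5/4},\qquad\Gamma_{21}\ge\tfrac12\mathbb E\frac{N^{3/2}\omega_1^2V}{(N^{3/4}\omega_1^2+V)^2}\ge c_0N^{1/2}$$
for large $N$ and some $c_0>0$. To obtain these bounds, restrict to $N/2\le V\le2N$ and $|\omega_2|\ge1$. In the first take $N^{1/4}|\omega_1|\in[1,2]$, and in the second take $|\omega_1|\in[1,2]$.

Both steps satisfy $T_{22}\ge1-\omega_2^2/V$, so $\Gamma_{22}\ge1-2/N$. For large $N$ we have $\Gamma_{12}\Gamma_{21}>2/N$, and the spectral radius of $\Gamma$ exceeds one.

### 4.1 Conclusion

The division of the schemes into types determines which of them can share an iterate. Within one type, the limit is the number of single-vector schemes, through the condition $\eta\le2/q$. Across types, the limit is the condition number, through $\eta<8\kappa/(1+\kappa)^2$. Neither constant can be enlarged.

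We have not decided the boundary case $\eta\theta=2$. For K1 and C1 we have proved divergence only in mean square, and their almost sure threshold remains open.
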